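# THE BAND-CENTER SINGULARITY OF A CHIRAL LATTICE OF MATRICES TO ALL ORDERS IN $1/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the genus expansion of the density of states for a bipartite lattice of $N\times N$ complex Gaussian matrices, with purely off-diagonal disorder and a finite-range variance of hypercubic symmetry. In three or more dimensions we prove that every order has a finite limit at the band center. In two dimensions we prove that the coefficient of $N^{-2k}$ in the logarithm of the density of states is, up to a vanishing error, a polynomial of degree exactly $k+1$ in $\log(1/|E|)$. Its leading coefficient is given by the $k$-th Catalan number and the diffusion constant. These leading terms sum to the singularity predicted by Gade. The results hold order by order in $1/N$, and we make no claim about the limit $E\to0$ at fixed $N$.

## 1. Introduction

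Random matrices placed on the bonds of a lattice give a model of a disordered conductor in which the number $N$ of orbitals per site is an expansion parameter [1,2]. If the lattice is bipartite and the on-site blocks are absent, the spectrum has a reflection symmetry. The diagrams of the $1/N$ expansion then diverge at $E=0$.

Hikami and Zee [3] evaluated this model to order $1/N^2$. They found that the strongest singularities of two diagrams cancel, and that in two dimensions a term $\log^2|E|$ remains, as it does for spin-flip scattering in the lowest Landau level [4]. They asked what this indicates about the true singularity, and proposed going on to order $1/N^4$.

A prediction comes from the nonlinear sigma model of Gade and Wegner [5,6], which was later treated in supersymmetric form by Guruswamy, LeClair and Ludwig [7]. In that continuum theory the conductivity is not renormalized, a second coupling grows logarithmically, and the density of states behaves as $|E|^{-1}\exp(-c\sqrt{\log(1/|E|)})$. To our knowledge this has not been derived rigorously from the lattice of matrices, even perturbatively. The rigorous bounds of [8,9] on the density of states concern models with on-site disorder.

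In this paper we determine the leading singularity at every order. Let $d\ge2$, let $A$ and $B$ be the even and odd sites of $\mathbb Z^d$, and put $\epsilon_x=1$ on $A$ and $\epsilon_x=-1$ on $B$. Throughout, $s\ge0$ is a finitely supported function on $B$ with $\sum s=1$. We assume that it is positive at the neighbours of $0$ and invariant under permutations and sign changes of the coordinates. Set
$$\omega(p)=\sum_x s(x)(1-\cos p\cdot x)=D|p|^2+O(|p|^4).\tag{1.1}$$
Then $\omega$ vanishes only at $p=0$, and $\omega(p+\bar\pi)=2-\omega(p)$ with $\bar\pi=(\pi,\dots,\pi)$.

For $x\in A$ and $y\in B$, the blocks $H_{xy}=H_{yx}^\dagger$ are independent $N\times N$ matrices. Their entries are independent centered complex Gaussians of variance $s(x-y)/N$. All other blocks vanish. By Wick's rule, $\mathbb E\,N^{-1}\mathrm{tr}(H^{2n})_{00}=\sum_kN^{-2k}m_{n,k}$, where $k$ is the genus. We define
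$$g(\eta)=\sum_{k\ge0}N^{-2k}g_k(\eta),\qquad g_k(\eta)=\sum_n(-1)^nm_{n,k}\,\eta^{-2n-1}.\tag{1.2}$$
Thus $-ig(\eta)$ is the diagrammatic expansion of the one-point Green's function at $z=i\eta$.

We shall see that $g_k$ continues analytically to $\mathrm{Re}\,\eta>0$ and to $\eta=-iE$ for $0<|E|<2$. The density of states is the series $\rho=\sum N^{-2k}\rho_k$, where $\rho_k(E)=\pi^{-1}\mathrm{Re}\,g_k(-iE)$ and $\rho_0$ is the semicircle. Logarithms of $g$ and $\rho$ are taken as formal series in $N^{-2}$.

**Theorem.** *For each $k\ge1$ there is $\delta>0$ such that the following holds as $\eta\to0$ with $\mathrm{Re}\,\eta\ge0$.*

*(a) If $d\ge3$, then $g_k(\eta)$ equals a real constant plus $O(|\eta|^\delta)$.*

*(b) If $d=2$, the coefficient of $N^{-2k}$ in $\log g(\eta)$ equals $P_k(\log(1/\eta))+O(|\eta|^\delta)$. Here $P_k$ is a real polynomial of the form*
$$P_k(L)=\frac{(-1)^{k-1}}{k+1}\binom{2k}{k}\gamma^kL^{k+1}+\text{lower powers},\qquad \gamma=\frac1{128\pi^2D^2}.\tag{1.3}$$

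**Corollary.** *If $d\ge3$, every $\rho_k(E)$ has a finite limit at $E=0$. If $d=2$ and $L=\log(1/|E|)$, the coefficient of $N^{-2k}$ in $\log\rho(E)$ is, up to $O(|E|^\delta)$, a polynomial in $L$ with the leading term (1.3). Moreover*
$$\rho_k(E)=\frac{\gamma^k}{\pi\,k!}L^{2k}+O(L^{2k-1}).\tag{1.4}$$

By (1.4), the logarithm found in [3] exponentiates. For nearest neighbour hopping $\gamma=1/8\pi^2$, and the term of order $1/N^4$ is $L^4/128\pi^5+O(L^3)$.

The theorem says more than (1.4), since the powers $L^{2k},\dots,L^{k+2}$ all cancel in the logarithm. The surviving leading terms have the generating function
$$L-\frac{N^2}{2\gamma}\left(\sqrt{1+4\gamma L/N^2}-1\right).\tag{1.5}$$
For $L\gg N^2$ this function is close to $L-N\sqrt{L/\gamma}$. This is Gade's law, with an explicit constant.

Several of our tools are taken from earlier work. We use the simplest case of superbosonization [10]. The triangular coordinates, and the reason why the conductivity does not run, come from [7]. The estimates use Polchinski's equation [11] in the inductive form of [12]; see [13,14] for rigorous perturbation theory of other two-dimensional sigma models.

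The difficulty is that a cutoff breaks the symmetry responsible for the cancellations. We choose coordinates and a cutoff for which all the symmetries we need are preserved, except one. That one acts exactly as a change of the cutoff scale.

Section two gives the representation by fields, and section three fixes the constant $\gamma$. Section four sets up the flow equation and its Ward identities. Sections five and six estimate the flow at zero and at finite energy. In section seven we sum the logarithms and complete the proof.

## 2. Field formulation of the lattice of matrices

Integrals over fields always mean their formal Feynman expansions. These are invariant under affine substitutions of unit Berezinian, which may depend on formal parameters. We manipulate them on a torus of even side and then pass to $\mathbb Z^d$ diagram by diagram.

At each site let $\Phi=(\varphi,v,\chi,\bar\chi)$, with $\varphi,v$ commuting and $\chi,\bar\chi$ anticommuting. Put
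$$f_{xy}=e^{\varphi_x-\varphi_y}\,\frac{v_x-v_y+(\bar\chi_x-\bar\chi_y)(\chi_x-\chi_y)}{1-v_y}+\log\frac{1-v_x}{1-v_y}.\tag{2.1}$$
Let $*$ be an extra site at which all fields vanish, and define
$$S=S_0+\mu\sum_{x\in A}f_{x*}+\mu\sum_{y\in B}f_{*y},\qquad S_0=\sum_{x\in A,\,y\in B}s(x-y)f_{xy}.\tag{2.2}$$
For a convolution operator $K$ write $(\Phi,K\Phi)=\sum_x[v_x(K\varphi)_x+\bar\chi_x(K\chi)_x]$.

The action has no linear term. Its quadratic part is $(\Phi,(\omega+\mu)\Phi)-\frac12\sum v(\omega+\mu)v$. We regard the last term as a vertex. Every line then joins $v$ to $\varphi$ or $\bar\chi$ to $\chi$, and carries $(\omega+\mu)^{-1}$. Two of these $vv$ vertices cannot be adjacent, so there are finitely many diagrams at each loop order.

**Proposition 1.** *Let $a\in(0,1)$ solve $a^2+\eta a=1$, and put $\mu=\eta/a$ and $\hbar=1/(Na^2)$. With the weight $e^{-S/\hbar}$ and the flat measure,*
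$$g(\eta)=a\langle e^{\varphi_0}\rangle=:a\sum_{l\ge0}\hbar^lc_l(\mu).\tag{2.3}$$

*Proof.* Write $(\eta+iH)^{-1}$ as a Gaussian integral over supervectors $\Psi_x^1,\dots,\Psi_x^N$ of dimension $(1|1)$. Average over $H$ and rescale $\Psi$ by $\sqrt a$. With $Q_x=N^{-1}\sum_j\Psi_x^j\bar\Psi_x^j$, we find that $g$ is the mean of $a(Q_0)_{11}$ for the weight
$$\exp\Big(-N(1-a^2)\sum_x\mathrm{Str}\,Q_x-Na^2\sum_{x\in A,\,y\in B}s(x-y)\,\mathrm{Str}\,Q_xQ_y\Big).\tag{2.4}$$
Its expansion in $a^2$ involves only the moments of $Q$ at a single site. These are determined by $\int e^{-N\,\mathrm{Str}\,JQ}=(\mathrm{Sdet}\,J)^{-N}$ for $J$ near $1$.

Now let
$$U=e^\varphi\begin{pmatrix}1&0\\ \chi&1\end{pmatrix}\begin{pmatrix}1&0\\0&1-v\end{pmatrix}\begin{pmatrix}1&\bar\chi\\0&1\end{pmatrix}.$$
Take $T$ lower triangular and $T'$ upper triangular. The map $U\mapsto TUT'$ is composed of shifts of $\varphi,\chi,\bar\chi$ and of equal rescalings of $1-v$ and one odd variable. It is therefore affine, with unit Berezinian.

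Factor $J$ as $T'T$ for the upper sign below, and as $TT'$ for the lower sign. The corresponding substitution gives
$$\int d\Phi\,(\mathrm{Sdet}\,U^{\pm1})^Ne^{-N\,\mathrm{Str}\,JU^{\pm1}}=\text{const}\cdot(\mathrm{Sdet}\,J)^{-N}.$$
So in (2.4) we may replace $Q_x$ by $U_x^{\epsilon_x}$, with the measure $(\mathrm{Sdet}\,U_x)^{N\epsilon_x}d\Phi_x$.

Matrix multiplication gives $f_{xy}=\mathrm{Str}\,U_xU_y^{-1}-\log\mathrm{Sdet}\,U_xU_y^{-1}$. Since $\sum s=1$ and $a^2(1+\mu)=1$, the total weight is $e^{-S/\hbar}$. This proves (2.3) as a series in $a$. At each order in $1/N$ the right side is analytic at $a=0$, because each line carries $\hbar(\omega+\mu)^{-1}=N^{-1}(1-a^2(1-\omega))^{-1}$. ∎

It follows that $c_0=1$, that $c_l=0$ for odd $l$, and that $g_k=a^{1-4k}c_{2k}(\mu)$. Each $c_l$ is analytic for $\mu\notin[-2,0]$. As $1+\mu=a^{-2}$, this gives the continuation stated in section one.

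We shall convert bounds into asymptotic formulas by the following theorem [15]: a parameter integral of a globally subanalytic function is a polynomial in globally subanalytic functions of the parameters and their logarithms.

Our Feynman integrands are rational in one parameter $\tau>0$ and in the variables $\tan(p_i/2)$. Subanalytic functions of one variable have convergent Puiseux series. Hence, for small $\tau$, each integral has the form
$$F(\tau)=\sum_{j=0}^{J}F_j(\tau^{1/n})\log^j\tau,\qquad F_j\text{ meromorphic at }0.\tag{2.5}$$
Such functions form a ring. Inspection of the leading power gives the next lemma.

**Lemma 2.** *If a function of the form (2.5) is $O(|\log\tau|^b)$ as $\tau\downarrow0$, it is a polynomial of degree at most $b$ in $\log\tau$, plus $O(\tau^\delta)$. The bound on the remainder persists under $\tau\partial_\tau$ and under continuation to $|\arg\tau|<\pi$.*

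We denote the polynomial part by a hat.

## 3. The term of order $1/N^2$

**Proposition 3.** *If $d=2$ and $L=\log(1/\eta)$, then $g_1(\eta)=\gamma L^2+O(L)$ as $\eta\downarrow0$.*

*Proof.* Let $G=-ia$ be the leading Green's function. Let $K=sG^2/(1-sG^2)$, where $s$ acts by convolution. The four diagrams of [3, section 4] add up to the genus one term
$$-ig_1=\frac{G}{1-G^2}\Big[K_{00}(K+K^2)_{00}+\sum_xK_{0x}^2(K+K^2)_{0x}\Big].\tag{3.1}$$
One can also obtain (3.1) directly. Removing trees and merging chains reduces a one-face map of genus one to a figure eight or a theta graph, with symmetry factors $4$ and $6$ [16]. The genus one term is thus $-\partial_z[\frac14K_{00}^2+\frac16\sum_xK_{0x}^3]$, which is (3.1).

Write $K_{0x}=\epsilon_xh_x$ and $(K+K^2)_{0x}=\epsilon_xj_x$. The Fourier transforms are
$$\tilde h=\frac{1-\omega}{\omega+\mu},\qquad \tilde j=\frac{(1+\mu)(1-\omega)}{(\omega+\mu)^2},$$
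and $h_0=L/4\pi D+O(1)$. We use normalized momentum integrals and put $\Pi=\tilde h*\tilde h$. The relation $\omega(p+\bar\pi)=2-\omega(p)$ gives $\Pi(\bar\pi)=-h_0$. Therefore
$$g_1=\frac a{1+a^2}\int\tilde j(p)\,[\Pi(\bar\pi+p)-\Pi(\bar\pi)]\,dp.\tag{3.2}$$

For $|p|\ge1$ we have $\Pi(p)=2h_0\tilde h(p)+O(1)$, and the same holds for all derivatives. To see this, expand the smooth factor near each of the two singular points of the convolution, and use that $\tilde h$ is even and $\int|p|^2|\tilde h|=O(1)$.

We split (3.2) into three regions.

- For $|p|\le1$, the bracket is $\frac12h_0\omega(p)+O(|p|^2+L|p|^4)$. The integral is $\frac12h_0^2+O(L)$.
- For $|p-\bar\pi|\le1$, we use $\tilde j(\bar\pi)=-\frac14+O(\mu)$, $\int\Pi=h_0^2$ and $\int|p|^2|\Pi|=O(L)$. The integral is $-\frac14h_0^2+O(L)$.
- The remaining region gives $O(L)$.

Hence $g_1=h_0^2/8+O(L)$. ∎

## 4. Flow equation and Ward identities

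### The effective interaction

Let $O_+=e^{\varphi}$ at a site of $A$, and $O_-=e^{-\varphi}/(1-v)$ at a site of $B$. For $0\le t\le1$ we consider $S_t=S_0+tS'$, where
$$S'=\mu_+\sum_AO_+(v+\bar\chi\chi+\vartheta)+\mu_-\sum_BO_-(\bar\chi\chi-v)+\mu\sum_x\epsilon_x\log(1-v_x).\tag{4.1}$$
Here $\vartheta$ is a commuting source with $\vartheta^2=0$. The parameters $\mu_\pm$ and $\mu$ are formal series $M^2(1+O(\hbar))$, with $0<M\le1$, to be chosen in section six. For $t=1$, $\vartheta=0$ and $\mu_\pm=\mu$ we recover (2.2).

Fix a large integer $r$, and put $\ell=\log(1/\Lambda)$ and
$$V=S_t-(\Phi,(\omega+tM^2)\Phi),\qquad C=\frac1{\omega+tM^2+R},\qquad R=\frac{\Lambda^{2r+2}}{\omega^r}.\tag{4.2}$$
We take $0<\Lambda\le1$, and $\Lambda\ge M$ whenever the dependence on $t$ is considered.

Let $e^{\hbar\Delta_C}$ be Gaussian convolution with $\langle v\varphi\rangle=\langle\chi\bar\chi\rangle=\hbar C$. Define
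$$e^{-V^\Lambda/\hbar}=e^{\hbar\Delta_C}e^{-V/\hbar},\qquad [O]=e^{V^\Lambda/\hbar}e^{\hbar\Delta_C}(Oe^{-V/\hbar}).$$
We use $[O]$ only at $t=0$, and write $\mathcal K_\pm=\log[O_\pm]$.

Let a dot denote $\Lambda\partial_\Lambda$. Define $C(F,F')$ by $\Delta_C(FF')=F\Delta_CF'+F'\Delta_CF+2C(F,F')$, so that it joins $F$ and $F'$ by one line. Differentiation gives
$$\dot V^\Lambda=\hbar\Delta_{\dot C}V^\Lambda-\dot C(V^\Lambda,V^\Lambda),\tag{4.3}$$
$$\dot{\mathcal K}=\hbar\Delta_{\dot C}\mathcal K+\hbar\dot C(\mathcal K,\mathcal K)-2\dot C(V^\Lambda,\mathcal K).\tag{4.4}$$

We expand these functionals in $\hbar$, $\vartheta$ and the fields. The coefficients, which we call kernels, are smooth functions of the momenta $\mathbf p=(p_1,\dots,p_n)$. For $V^\Lambda$ the momenta sum to $0$ or $\bar\pi$, and the kernel with $n=0$ is the value per site. For $\mathcal K$ the momenta are unconstrained.

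Let $l$ be the power of $\hbar$. Let $n_v$ be the number of legs $v$ or $\bar\chi$, and $n_\varphi$ the number of legs $\varphi$ or $\chi$. Each kernel has equally many legs $\chi$ and $\bar\chi$. A contraction lowers both $n_v$ and $n_\varphi$ by one.

### Ward identities

**Lemma 4.**

*(i) At $\vartheta=0$, the kernels of $V^\Lambda$ with $n_v=0$ vanish.*

*(ii) At $t=0$, the Taylor coefficients at $\mathbf p=0$ of orders $0$ and $1$ vanish for every kernel of $V^\Lambda$. Those of order $2$ vanish if $n_\varphi\ge2$.*

*(iii) Let $\kappa_\pm(\ell)=O(\hbar)$ be the value of $\mathcal K_\pm$ at $\Phi=0$. For constant fields, with $u=-\log(1-v)$,*
$$[O_\pm]=O_\pm\exp\kappa_\pm\Big(\ell+\frac u{2r+2}\Big).\tag{4.5}$$

*(iv) For constant fields, the value per site of $\partial_tV^\Lambda$ at $t=0$ is*
$$\tfrac12\mu_+[O_+](v+\bar\chi\chi+\vartheta)+\tfrac12\mu_-[O_-](\bar\chi\chi-v)-M^2(v\varphi+\bar\chi\chi).\tag{4.6}$$

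*Proof.* Let $\mathcal Q$ be the odd derivation with $\mathcal Q\varphi=\chi$, $\mathcal Q\bar\chi=-v$ and $\mathcal Qv=\mathcal Q\chi=0$. Then $\mathcal Q^2=0$ and
$$(\Phi,K\Phi)=-\mathcal Q\sum\bar\chi K\varphi,\qquad O_+(v+\bar\chi\chi)=-\mathcal Q(O_+\bar\chi),\qquad O_-(\bar\chi\chi-v)=\mathcal Q(O_-\bar\chi).$$
The first term of (2.1) is $\mathcal Q$-exact in the same way. So is every function of $v$ that vanishes at $v=0$. Thus $V$ is $\mathcal Q$-exact at $\vartheta=0$, and $\mathcal Q$ commutes with the Gaussian convolution.

It follows that $\partial_\lambda e^{\hbar\Delta_C}e^{-\lambda V/\hbar}$ is $\mathcal Q$-exact. It therefore vanishes where $v=\chi=\bar\chi=0$. Integrating over $0\le\lambda\le1$ proves (i).

For constant $\Phi$ the definition of $V^\Lambda$ reads
$$e^{-[V^\Lambda(\Phi)+tM^2(\Phi,\Phi)]/\hbar}=\int d\zeta\;e^{-[S_t(\Phi+\zeta)+(\zeta,R\zeta)]/\hbar},\tag{4.7}$$
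where $\zeta$ has no zero mode. There is no normalizing factor, since the boson and fermion determinants cancel. At $t=0$, $[O]$ is the mean of $O(\Phi+\zeta)$ in this integral.

The action $S_0$ is invariant under constant shifts of $\varphi,\chi,\bar\chi$. It is also invariant under
$$T_u:\quad 1-v\mapsto e^{-u}(1-v),\qquad \bar\chi\mapsto e^{-u}\bar\chi.$$
In (4.7) at $t=0$ and background $T_u\Phi$, multiply $\zeta_v$ and $\zeta_{\bar\chi}$ by $e^{-u}$. The Berezinian is one, and we obtain the integral at background $\Phi$ with $R$ replaced by $e^{-u}R$. By (4.2), this replaces $\ell$ by $\ell+u/(2r+2)$.

Every constant field is reached from $0$ by $T_u$ and shifts. This proves (iii). Together with (i), it also shows that at $t=0$ both $V^\Lambda$ and $[\sum\epsilon_x\log(1-v_x)]$ vanish on constant fields.

This gives the assertion of order $0$ in (ii). That of order $1$ follows from the symmetry $x\mapsto-x$.

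By hypercubic symmetry, the Taylor term of order $2$ is a combination of products $p_i\cdot p_j$. By shift invariance it vanishes when the momentum of any leg $\varphi,\chi,\bar\chi$ is zero. Suppose there are at least three such legs. For $n\ge4$, three of their momenta are independent, so the term is zero. For $n=3$, it is a multiple of $p_1\cdot p_2$ that vanishes at $p_1+p_2=0$, so it is again zero.

The only remaining possibility with $n_\varphi\ge2$ is a term $F(v)|\nabla\varphi|^2$. Its variation under $\mathcal Q$ could be cancelled only by a term with legs $\varphi,\chi,\bar\chi$, which we have just excluded. Hence $F=0$, and (ii) follows.

For (iv), differentiate (4.7) to get $\partial_tV^\Lambda=[S']-M^2(\Phi,\Phi)$ at $t=0$. On constant fields $[O_\pm\bar\chi]$ is $\bar\chi$ times a function of $\varphi$ and $v$. Shifting $\bar\chi$ shows that this function is $[O_\pm]$. Applying $\mathcal Q$ gives (4.6). ∎

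### Power counting

We order the kernels lexicographically by (degree in $\vartheta$, $l$, $n$, $n_v$), and treat $V^\Lambda$ before $\mathcal K$. At $l=0$ and $\vartheta=0$, the only kernel of $V^\Lambda$ with $n\le2$ is the $vv$ vertex, which does not depend on $\Lambda$. Attaching it turns a leg $\varphi$ into a leg $v$.

Hence the right side of (4.3) or (4.4) contains only earlier kernels, and finitely many kernels are needed to reach a given one. We fix the highest order of $\hbar$ that is wanted and consider only this finite set.

For a kernel $F$ we write $F\prec_mb$ if its momentum derivatives of every order $j\ge0$ satisfy
$$|\partial^jF(\mathbf p)|\le \mathrm{const}_j\;b(\Lambda)\,\Lambda^{m-j}(1+|\mathbf p|/\Lambda)^q.\tag{4.8}$$
Here $|\mathbf p|$ is the distance to $0$ on the torus. The constants are uniform in $\Lambda$, $M$ and $t$. The exponents $q$ that arise will not depend on $j$ or $r$, and we take $r$ larger than all of them.

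From (4.2),
$$|\partial_t^i\partial^j\dot C(p)|\le\mathrm{const}\;(M/\Lambda)^{2i}\Lambda^{-2-j}(1+|p|/\Lambda)^{-2r-4}.\tag{4.9}$$
For $F\prec_mb$ and $F'\prec_{m'}b'$ this gives three rules.

1. We have $\Delta_{\dot C}F\prec_m\Lambda^{d-2}b$. If both kernels belong to $\mathcal K$, the line joining them is integrated over, and $\dot C(F,F')\prec_{m+m'}\Lambda^{d-2}bb'$.
2. If at least one kernel belongs to $V^\Lambda$, then $\dot C(F,F')\prec_{m+m'-2}bb'$.
3. In rule 2, the derivatives of order at most $2$ at $\mathbf p=0$ gain an extra factor $\Lambda$.

For rule 3, note that the line carries momentum $0$ or $\bar\pi$. At $0$, $\dot C$ vanishes to order $2r$. At $\bar\pi$, the last factor in (4.9) is $O(\Lambda^{2r+4})$.

**Lemma 5.** *Let $m\le2$ be an integer. Suppose that $b(\Lambda')\le\mathrm{const}\,(\Lambda'/\Lambda)^{3/4}b(\Lambda)$ for $\Lambda\le\Lambda'\le1$, and that:*

- *$\dot F\prec_mb$;*
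- *$F$ and its momentum derivatives at $\Lambda=1$ are $O(b(1))$;*
- *$\partial^jF(0)=O(b\Lambda^{m-j})$ for $0\le j\le m$.*

*Then $F\prec_mb$.*

*Proof.* For $j>m$, integrate $\partial^j\dot F$ against $d\Lambda'/\Lambda'$ from $\Lambda$ to $1$. The lower endpoint dominates, which gives (4.8).

Let $j\le m$. For $\mathbf p$ in a fixed small neighbourhood of $0$, use Taylor's formula with remainder of order $m+1$. Outside that neighbourhood, direct integration gives the bound $b\Lambda^{-1}(1+|\mathbf p|/\Lambda)^q$. There $1+|\mathbf p|/\Lambda\ge\mathrm{const}/\Lambda$. In both cases (4.8) holds with $q$ increased by $m+1$. ∎

At $\Lambda=1$ every kernel is a finite sum of diagrams with smooth bounded lines. This supplies the second hypothesis in the applications below.

## 5. The flow at the band center

In this section $t=0$. Put $\bar\ell=1+\ell$ if $d=2$, and $\bar\ell=1$ if $d\ge3$. We call a bound *small* if it has the form $b=\Lambda^{1/2}(1+\ell)^J$ for some $J$.

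**Proposition 6.** *The kernels of $V^\Lambda$, with $m=2$, and the nonconstant kernels of $\mathcal K_\pm$, with $m=0$, satisfy $F\prec_mb$, where*
$$b\text{ is small if }n_\varphi\ge2,\qquad b=1\text{ if }n_\varphi=1,\qquad b=\bar\ell\text{ if }n_\varphi=0.\tag{5.1}$$
*One may also take $b=1$ if $l=0$, and for the kernels of $V^\Lambda$ with $n=1$.*

*The coefficient $\kappa_{\pm,l}$ of $\hbar^l$ in $\kappa_\pm$ is a polynomial in $\ell$ plus $O(\Lambda^\delta)$, and this formula may be differentiated. For $d=2$ its degree is at most $\min(l,2)$. For $d\ge3$ its degree is zero.*

*Proof.* We use induction on the kernels. In the equation for a kernel with given $n_\varphi$, the term $\Delta_{\dot C}$ contains a kernel with $n_\varphi+1$ such legs. The two factors of a bilinear term have $n_\varphi+1$ such legs in total.

If $n_\varphi\ge2$, every term therefore has a small factor. If $n_\varphi=1$, a factor $\bar\ell$ occurs only together with a small factor. If $n_\varphi=0$, at most one factor $\bar\ell$ occurs, and none when $l=0$. By rules 1 and 2, $\dot F$ obeys the asserted bound. It remains to check the Taylor coefficients required by Lemma 5.

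Consider first $V^\Lambda$. By Lemma 4(ii) we need only the coefficients of order $2$, for $n_\varphi\le1$. The bilinear contribution to their flow is small, by rule 3.

- If $n_\varphi=1$, the term $\Delta_{\dot C}V^\Lambda$ is small as well. Small bounds are integrable against $d\Lambda/\Lambda$, so the coefficient is bounded.
- If $n_\varphi=0$, that term is $O(\Lambda^{d-2})$, and it is absent when $l=0$. So the coefficient is $O(\bar\ell)$, and it is bounded when $l=0$.

For $n=1$ the kernel vanishes at $0$. At $\bar\pi$ a factor $\bar\ell$ is absorbed by increasing $q$ by one.

Now consider $\mathcal K_\pm$ at order $l\ge1$, beginning with its constant term. In the equation for $\kappa_{\pm,l}$ only lower orders of $\mathcal K$ appear. The three terms of (4.4) are, respectively, $O(\Lambda^{d-2})$, $O(\Lambda^{d-2}\bar\ell)$ and small. If $l=1$, the factor $\bar\ell$ is absent.

Integration gives $\kappa_{\pm,l}=O(\bar\ell^{\,\min(l,2)})$. Since $\kappa_{\pm,l}$ is a finite sum of Feynman integrals with lines rational in $\Lambda$, Lemma 2 gives the last assertion of the proposition. In particular, all derivatives of $\kappa_{\pm,l}$ of positive order are $O(\bar\ell)$.

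The values at $\mathbf p=0$ of the other kernels of $\mathcal K_\pm$ are given by (4.5). They vanish if $n_\varphi\ge2$. They are constants if $n_\varphi=1$ or $l=0$. Otherwise they are combinations of derivatives of $\kappa_{\pm,l}$ of positive order. Lemma 5 completes the induction. ∎

## 6. The flow at finite energy

We now choose the bare masses so that the renormalized mass at the scale $M$ is $M^2$. Let $\ell_M=\log(1/M)$ and $\hat\kappa=\frac12(\hat\kappa_++\hat\kappa_-)$, and put
$$\mu_\pm=M^2e^{-\hat\kappa_\pm(\ell_M)},\qquad \mu=M^2e^{-\hat\kappa(\ell_M)}.\tag{6.1}$$
Since $\mu_+\mu_-=\mu^2$, the shift $\varphi\mapsto\varphi+\log(\mu_+/\mu)$ turns (2.2) into $S_0+S'$ at $\vartheta=0$. It turns $\mu e^{\varphi_0}$ into $\mu_+e^{\varphi_0}$.

Let $z=1+\ell_M$ if $d=2$, and $z=1$ if $d\ge3$.

**Proposition 7.** *With $\mu$ as in (6.1), and $c_l(\mu)$ expanded about $M^2$,*
$$\mu\sum_l\hbar^lc_l(\mu)=M^2\Big(1+\sum_{l\ge1}\hbar^lw_l(M)\Big),\qquad w_l=O(z^{l/2}).\tag{6.2}$$

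*Proof.* Give a kernel of $V^\Lambda$ the weight
$$\nu=l+n_v-1+\deg_\vartheta.$$
By Lemma 4(i), nonzero kernels have $\nu\ge l$. In (4.3), the linear term has the same weight as the left side, and the weights of the two factors in the bilinear term add up to it.

Put $\xi=1+\log(\Lambda/M)$. We claim that, for $M\le\Lambda\le1$ and $i=0,1,2$,
$$\partial_t^iV^\Lambda\prec_{2-2i}M^{2i}z^{\nu/2}\xi^J,\tag{6.3}$$
with $J$ depending on the kernel.

At $t=0$, the case $i=0$ follows from Proposition 6. Indeed, a factor $\bar\ell\le z$ occurs there only if $l\ge1$ and $n_v\ge2$, and then $\nu\ge2$.

Assume (6.3) for the earlier kernels. By (4.9), rules 1 and 2, and the additivity of $\nu$, the derivative $\partial_t^i\dot V^\Lambda$ satisfies (6.3). At $\Lambda=1$, the kernel $\partial_t^iV^\Lambda$ and its momentum derivatives are bounded by $M^{2i}$ times a power of $1+\ell_M=\xi$. The bounds in (6.3) also satisfy the growth condition of Lemma 5.

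For $i=2$ we have $m=-2$, and Lemma 5 applies at once.

For $i=1$ we have $m=0$, so we need the value at $\mathbf p=0$. By the case $i=2$, it differs from its value at $t=0$ by $O(M^4\Lambda^{-2}z^{\nu/2}\xi^J)$. This is within the required bound because $M\le\Lambda$. The value at $t=0$ is given by (4.6), in which
$$\mu_\pm[O_\pm]=M^2O_\pm\exp\Big[\kappa_\pm\Big(\ell+\frac u{2r+2}\Big)-\hat\kappa_\pm(\ell_M)\Big].$$

We have $\ell_M-\ell=\xi-1$. By Proposition 6, the coefficient of $\hbar^lv^j$ in the exponent is $O(\xi)$ for $l=1$ and $O(z\xi)$ for $l\ge2$. In either case it is $O(z^{l/2}\xi)$. The corresponding coefficient of the exponential is then $O(z^{l/2}\xi^l)$. As $l\le\nu$, Lemma 5 proves the case $i=1$.

The case $i=0$ follows by integrating the case $i=1$ in $t$. This proves (6.3).

Finally, set $t=1$ and $\Lambda=M$. The covariance that remains to be integrated is
$$C'=\frac1{\omega+M^2}-C=\frac{M^{2r+2}}{(\omega+M^2)(\omega^{r+1}+M^2\omega^r+M^{2r+2})}.$$
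It satisfies (4.9) with $i=0$ and $\Lambda=M$. Interpolate by $C+\tau C'$, $0\le\tau\le1$. Equation (4.3) holds in the variable $\tau$, with $C'$ in place of $\dot C$. Integration over this bounded interval, in the same order of kernels, preserves the bound $\prec_2z^{\nu/2}$.

At $\tau=1$, the coefficient of $\vartheta$ in the kernel with no legs is one half of the left side of (6.2). Its term of order $\hbar^l$ has $\nu=l$, so it is $O(M^2z^{l/2})$. The leading term in (6.2) is fixed by $c_0=1$. ∎

## 7. Summation of the logarithms

*Proof of the Theorem.* All series may be truncated at the order fixed in section four, which was arbitrary. We now write $\ell$ for $\ell_M$. Let
$$\Omega(\mu)=\log\sum_l\hbar^lc_l(\mu)=\sum_{l\ge1}\hbar^l\Omega_l(\mu).$$
Taking the logarithm of (6.2) gives
$$\Omega\big(M^2e^{-\hat\kappa(\ell)}\big)=\hat\kappa(\ell)+W(M),\qquad W_l=O(z^{l/2}).\tag{7.1}$$

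At order $\hbar^l$, the left side is $\Omega_l(M^2)$ plus terms $(\mu\partial_\mu)^j\Omega_{l'}$ with $l'<l$, multiplied by products of coefficients of $\hat\kappa$. Every $\Omega_l$ has the form (2.5). By induction and Lemma 2,
$$\Omega_l(\mu)=\hat\Omega_l(\log(1/\mu))+O(|\mu|^\delta)$$
for a real polynomial $\hat\Omega_l$. If $d\ge3$, all the terms in this induction are bounded, so $\hat\Omega_l$ is constant.

The coefficient of $N^{-2k}$ in $\log g$ is $a^{-4k}\Omega_{2k}(\mu)$. Also $a=1+O(\eta)$ and $\mu=\eta(1+O(\eta))$. Lemma 2 extends the expansion to $\mathrm{Re}\,\eta\ge0$. This proves (a), and the expansion in (b) with $P_k=\hat\Omega_{2k}$.

It remains to find the degree and the leading coefficient for $d=2$. By (7.1), $W_l$ is now a polynomial in $\ell$ up to $O(M^\delta)$, and its degree is at most $l/2$. The polynomial parts of (7.1) give
$$L=2\ell+\hat\kappa(\ell),\qquad \hat\Omega(L)=\hat\kappa(\ell)+\hat W(\ell).\tag{7.2}$$

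Put $X=\hbar^2L$ and $Y=\hbar^2\ell$. Let $\beta$ be the coefficient of $\hbar^2\ell^2$ in $\hat\kappa$. The degree bounds on $\hat\kappa$ and $\hat W$ turn (7.2) into
$$X=2Y+\beta Y^2+\hbar(\cdots),\qquad \hbar^2\hat\Omega=\beta Y^2+\hbar(\cdots),$$
where each $(\cdots)$ is a formal power series in $\hbar$ and $Y$.

The first equation determines $Y$ as a power series in $\hbar$ and $X$. Hence $\hbar^2\hat\Omega$ is a power series in $\hbar$ and $X$. Since $\hbar^{l+2}L^j=\hbar^{l+2-2j}X^j$, this says that $\deg\hat\Omega_l\le l/2+1$.

The coefficient of $L^{k+1}$ in $\hat\Omega_{2k}$ is the coefficient of $X^{k+1}$ in this series at $\hbar=0$. There it equals $\beta Y^2=\beta X^2/4+\cdots$. Proposition 3 gives $\beta=4\gamma$. Solving $X=2Y+4\gamma Y^2$, we obtain
$$\beta Y^2=X-\frac{\sqrt{1+4\gamma X}-1}{2\gamma}=\sum_{k\ge1}\frac{(-1)^{k-1}}{k+1}\binom{2k}k\gamma^kX^{k+1}.$$
This proves (1.3) and (1.5). ∎

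*Proof of the Corollary.* The case $d\ge3$ is immediate. For $d=2$, put
$$Z=\sum_kN^{-2k}P_k(L\pm i\pi/2).$$
Up to $O(|E|^\delta)$ in each order, $\pi\rho=\mathrm{Re}\,e^Z$. Hence
$$\log(\pi\rho)=\mathrm{Re}\,Z+\log\cos\mathrm{Im}\,Z.$$
At order $N^{-2k}$, both $\mathrm{Im}\,Z$ and $\log\cos\mathrm{Im}\,Z$ have degree at most $k$ in $L$. So the leading term is (1.3).

Since $k+1<2k$ for $k\ge2$, only $P_1$ contributes to the power $L^{2k}$ at order $N^{-2k}$ in $e^Z$. This gives (1.4). ∎

## 8. Discussion

The cancellation of power singularities observed in [3] at order $1/N^2$ persists to all orders in every dimension $d\ge2$. In two dimensions the remaining logarithms are organized by (7.2), where $e^\ell$ plays the role of the correlation length. The fact that $\hat\kappa$ is quadratic in $\ell$ at all orders is the lattice form of the non-renormalization property of [5,7].

The leading coefficients depend on the hopping only through $D$. This is a form of the universality suggested in [3], within the class of lattice models considered here. We have not treated the lowest Landau level, or real hopping matrices.

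Our constants are not uniform in the genus, so the theorem does not justify using (1.5) at fixed $N$ as $E\to0$. Rare regions are in fact expected to take over in that limit, changing the exponent $\frac12$ of the logarithm to $\frac23$ [17,18]. What we have shown is that the leading terms of the genus expansion give the exponent $\frac12$.

A natural next problem is to control the remainder when $L$ is of order $N$. In that regime (1.4) suggests $\rho(E)\approx\pi^{-1}\exp(\gamma L^2/N^2)$.
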